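# On coexisting energy levels of disordered Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all joint limit laws of the energies and overlaps of Gibbs samples for Gaussian Hamiltonians with generic mixed $p$-spin covariance and arbitrary reference measure. Nothing is assumed about the free energy. The possible laws are exactly the weak limits of Ruelle cascades whose parameters branch along a finite tree. For these models we deduce which pairs of Parisi measures can coexist in one sample. We also identify the Gibbs weights of finitely many phases whose Parisi measures begin at the same point with atoms of different masses.

## 1. Introduction and main results

This note describes the Gibbs measure of a Gaussian Hamiltonian at temperatures where the energy need not concentrate. Let $\mathbb B$ be the unit ball of $\ell^2$. For $\sigma\in\mathbb B$, set
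$$H_N(\sigma)=\sum_{p\ge1}\gamma_pH_{N,p}(\sigma),\qquad H_{N,p}(\sigma)=\sqrt N\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},$$
where the $g$'s are independent standard Gaussians. Throughout the paper the model is *generic*: $\gamma_p>0$ for every $p$, and $\sum\gamma_p^2=1$. The covariance of $H_N$ is $N\xi(\sigma\cdot\sigma')$, where $\xi(q)=\sum\gamma_p^2q^p$.

Let $\nu_N$ be any random probability measure on $\mathbb B$ that is independent of the $g$'s. It may encode Ising, spherical or soft spins, and it may absorb further interactions. Define
$$F_N(\beta)=\frac1N\log\int e^{\beta H_N}d\nu_N,\qquad G_{N,\beta}(d\sigma)=e^{\beta H_N(\sigma)-NF_N(\beta)}\nu_N(d\sigma).$$
Fix $\beta>0$. Let $(\sigma^\ell)_{\ell\ge1}$ be independent samples from $G_{N,\beta}$, and write $\langle\cdot\rangle$ for the average over them. We study the joint law, under $\mathbb E\langle\cdot\rangle$, of
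$$R_{\ell,\ell'}=\sigma^\ell\cdot\sigma^{\ell'},\qquad e^N_{\ell,p}=\frac{H_{N,p}(\sigma^\ell)}N,\qquad e^N_\ell=\frac{H_N(\sigma^\ell)}N.\tag{1}$$

Auffinger and Chen [4] proved that $H_N/N$ concentrates at $F'(\beta)$ if, near $\beta$, $F_N$ converges a.s. to a nonrandom $F$ that is differentiable at $\beta$. At a kink of $F$, the energy is only confined between the one-sided derivatives $D_\pm F(\beta)$. Their Remark 3 asks for examples with several energy levels inside this interval.

For an unrestricted Hamiltonian one can arrange any energy distribution by tuning $\nu_N$. Gaussian disorder is more rigid, which suggests the following question. *Which phases can share one sample of the disorder, how are they placed relative to each other, and in what proportions do they occur?*

The answer uses the following objects. For $0<m<1$, let $\rho_m(du)=\frac{m}{\Gamma(1-m)}u^{-1-m}du$ on $(0,\infty)$. For $0<m\le1$, let $S_m$ be a positive stable variable with $\mathbb Ee^{-sS_m}=e^{-s^m}$, so that $S_1=1$.

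Take a finite tree $T$ with root $o$, and write $w^-$ for the parent of $w$. Give each vertex a height $q_w\in[0,1]$, a parameter $m_w\in[0,1)$ and a constant $c_w>0$, subject to
$$m_o=0,\qquad m_w>m_{w^-},\qquad q_w\ge q_{w^-}.$$
Start from one individual of type $o$. For each child $w$ of $v$, every individual of type $v$ independently has offspring of type $w$, indexed by the points of a Poisson process of intensity $c_w\rho_{m_w}$.

Individuals whose type is a leaf are called configurations. The weight of a configuration is the product of the Poisson points along its ancestry. The overlap of two configurations, equal or not, is the height of the type of their last common ancestor. A configuration of type $v$ carries the probability measure
$$\zeta^v=\sum_{o\ne w\preceq v}(m_w-m_{w^-})\,\delta_{q_{w^-}}+(1-m_v)\,\delta_{q_v},\tag{2}$$
where the sum runs over the path from $o$ to $v$.

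We call this object a *branching cascade*. When $T$ is a path, it is the Ruelle cascade [15] with Parisi measure $\zeta^v$. Sampling from the normalized weights gives overlaps $R=(R_{\ell,\ell'})$ and measures $\zeta=(\zeta_\ell)$. Let $\mathcal C$ be the weak closure of the set of laws of $(R,\zeta)$ obtained in this way. Its elements are called *limit states*.

**Theorem 1.** *Consider a generic model at any $\beta>0$.*

*(i) For any $(\nu_N)$, the laws of (1) are tight. Every subsequential limit is the law of $(R_{\ell,\ell'},e_{\ell,p},e_\ell)$, where $(R,\zeta)$ has a law in $\mathcal C$ and*
$$e_{\ell,p}=\beta\gamma_p\Bigl(R_{\ell,\ell}^p-\int q^p\,d\zeta_\ell\Bigr),\qquad e_\ell=\beta\Bigl(\xi(R_{\ell,\ell})-\int\xi\,d\zeta_\ell\Bigr).\tag{3}$$

*(ii) Every law in $\mathcal C$ arises in this way, along the full sequence, for some random $(\nu_N)$. These measures can be chosen so that $F_N(\beta')$ converges a.s. to a nonrandom limit for every $\beta'>0$.*

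**Remark 1.** By (3), $\zeta_\ell$ is determined by the energies and the self-overlap of the single replica $\ell$. The proof shows that $\zeta_1$ is the conditional law of $R_{1,2}$ given these data. Thus each replica has its own Parisi measure, which we call its *phase*. One Gibbs measure may contain many phases.

Next we determine which phases can meet. Call two probability measures $\mu,\mu'$ on $[0,1]$ *compatible* if, for some $q$,
$$\mu=\mu'\ \text{ on }[0,q),\qquad \mu[0,q]>0,\qquad\mu'[0,q]>0.$$
Equivalently, their supports begin at the same point, and either both have an atom there or they coincide near it.

**Theorem 2.** *In every limit state, $\zeta_1$ and $\zeta_2$ are a.s. compatible. Conversely, if $\mu\neq\mu'$ are compatible, there is a limit state with $R_{1,1}=1$ in which $\mathbb P(\zeta_1=\mu,\ \zeta_2=\mu')>0$.*

For instance, the paramagnetic phase $\delta_0$ can coexist with $\mu$ exactly when $\mu$ has an atom at $0$. Two different Dirac masses never coexist. When the phases separate at their first atom, their weights have a universal form.

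**Theorem 3.** *Let $\mu_1,\dots,\mu_k$ be probability measures on $[0,1]$ whose supports begin at the same point $q_0$. Assume that the masses $m_i=\mu_i(\{q_0\})$ are positive and distinct. Consider a limit state in which $\zeta_1\in\{\mu_1,\dots,\mu_k\}$ a.s., and let $W_i$ be the asymptotic frequency of the replicas with phase $\mu_i$. Then*
$$(W_i)_{i\le k}\overset d=\Bigl(\frac{Y_iS_{m_i}}{\sum_jY_jS_{m_j}}\Bigr)_{i\le k},\tag{4}$$
*where $Y$ is a random probability vector and $Y,S_{m_1},\dots,S_{m_k}$ are independent. Every law of $Y$ occurs for some such limit state.*

Earlier descriptions of Gibbs measures by cascades rest on self-averaging of the energy or on stochastic stability. Panchenko [10] derived the Ghirlanda–Guerra identities [8] from differentiability of the free energy. He then showed that they imply ultrametricity [11], so that the overlaps are governed by one Parisi measure [12]. Aronow and Lopatto [3] recently obtained the identities and the overlap array for mixed even $p$-spin models without genericity. Arguin and Aizenman [1] derived Ruelle cascades from stochastic stability when the overlap takes finitely many values, and Arguin and Chatterjee [2] proved stochastic stability at points of differentiability.

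None of these results describes a sample that contains several energy levels. First-order transitions of spin glasses have been studied in physics, for example in [6]. Derrida and Mottishaw [7] computed overlaps for a random energy model whose density of levels is a sum of two exponentials, which is a branching cascade with two leaves. Theorem 1 shows that such models, iterated along a tree, generate everything that can happen.

**Remark 2.** Genericity is used in the proof, so pure two-spin interactions are not covered. The reference measures in the converse statements are built for the purpose. We do not claim that a particular classical model exhibits coexistence.

**Example 1 (Several energy levels).** Let $T$ have a root of height $0$ and $k$ leaves of height $1$, with parameters $m_1<\dots<m_k$ and constants $c=1$. The construction for Theorem 1(ii) gives a random energy model of constant variance $N$, with a random reference measure, for which
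$$D_-F(\beta)=\beta m_1,\qquad D_+F(\beta)=\beta m_k.$$
The Gibbs distribution of $H_N/N$ converges in law to
$$\frac{\sum_iS_{m_i}\delta_{\beta m_i}}{\sum_iS_{m_i}}.$$
So $k-2$ interior energy levels carry positive mass in the same sample, as requested in [4, Remark 3].

## 2. Proofs of Theorems 1, 2 and 3

We first derive Ghirlanda–Guerra identities conditioned on the energies. They turn the replicas into a nested Chinese restaurant process in which each table has its own parameter. Unlike the usual identities, they do not determine the law, because they say nothing about the phase of a new replica. The main step, Proposition 2, approximates every solution by cascades.

**Proposition 1.** *The laws of (1) are tight. In any subsequential limit there are probability measures $\zeta_\ell$ on $[-1,1]$ satisfying (3) such that, for all $n\ge1$,*
$$\mathbb P(R_{1,n+1}\in\cdot\mid\mathcal F_n)=\frac1n\zeta_1+\frac1n\sum_{\ell=2}^n\delta_{R_{1,\ell}}.\tag{5}$$
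*Here $\mathcal F_n$ is generated by $R_{\ell,\ell'}$ and $\zeta_\ell$ for $\ell,\ell'\le n$. The law of $(R,\zeta)$ is exchangeable.*

**Proof.** Let $\phi$ be a smooth function, with bounded derivatives, of the overlaps and finitely many energies $e^N_{\ell,p}$ of $n$ replicas. Gaussian integration by parts gives
$$\mathbb E\langle e^N_{1,p}\phi\rangle=\beta\gamma_p\mathbb E\Bigl\langle\phi\Bigl(\sum_{\ell\le n}R_{1,\ell}^p-nR_{1,n+1}^p\Bigr)\Bigr\rangle+\frac1N\sum_{\ell\le n}\mathbb E\langle R_{1,\ell}^p\,\partial_{e_{\ell,p}}\phi\rangle.\tag{6}$$
For a set $I$ of indices, put $u=\sum_{p\in I}\gamma_pe^N_{1,p}$ and $t=\sum_{p\in I}\gamma_p^2$. The same computation with $\phi=u$ gives $\|u\|_2^2\le2\beta t\|u\|_2+t/N$, hence
$$\|u\|_2\le2\beta t+\sqrt{t/N}.$$
This yields tightness and uniform integrability. It also shows that $e_\ell=\sum_p\gamma_pe_{\ell,p}$ in the limit.

Set $a_{\ell,p}=R_{\ell,\ell}^p-e_{\ell,p}/(\beta\gamma_p)$. In the limit, (6) says that the conditional mean of $R_{1,n+1}^p$, given the overlaps and energies of the first $n$ replicas, is
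$$\frac1n\Bigl(a_{1,p}+\sum_{\ell=2}^nR_{1,\ell}^p\Bigr).$$
For $n=1$, this identifies $(a_{1,p})_p$ as the moments of a conditional law of $R_{1,2}$. Hence $(a_{\ell,p})_p$ is a.s. the moment sequence of a unique probability measure $\zeta_\ell$ on $[-1,1]$. This gives (3). The two sides of (5) now have the same moments, so they agree. ∎

The next lemma adapts Panchenko's duplication argument [11] to a random $\zeta_1$. Part (c) is analogous to his result for overlaps between two temperatures [13].

**Lemma 1.** *Under (5), almost surely:*

*(a) $R_{2,3}\ge\min(R_{1,2},R_{1,3})$;*

*(b) $0\le R_{1,2}\le R_{1,1}$, and hence $\zeta_1[0,R_{1,1}]=1$;*

*(c) $\zeta_1=\zeta_2$ on $[0,R_{1,2})$.*

**Proof.** Let $n\ge2$, let $A$ be in the support of $(R_{\ell,\ell'})_{\ell,\ell'\le n}$, and put $a^*=\max_{\ell<n}A_{\ell,n}$. We claim that the support for $n+1$ replicas contains an extension of $A$ with
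$$A_{\ell,n+1}=A_{\ell,n}\quad(\ell<n),\qquad A_{n,n+1}\le a^*.$$

Fix $\varepsilon>0$ and set $t=a^*+\varepsilon$. Let $\Omega$ be the event that $|R_{\ell,\ell'}-A_{\ell,\ell'}|<\varepsilon$ for all $\ell,\ell'\le n$. Say that $j\ge n$ *matches* if $|R_{\ell,j}-A_{\ell,n}|<\varepsilon$ for all $\ell<n$.

Given $\zeta_n$, the overlap $R_{1,n}$ has law $\zeta_n$. Therefore $h=\zeta_n[t,1]<1$ a.s. on $\Omega$. By (5) and Fatou's lemma,
$$k\,\mathbb P\bigl(\Omega,\ R_{n,j}<t\text{ for }n<j\le n+k\bigr)=k\,\mathbb E\,\mathbf 1_\Omega\prod_{i=n}^{n+k-1}\Bigl(1-\frac hi\Bigr)\longrightarrow\infty .$$
Suppose that $\mathbb P(\Omega,\ n+1\text{ matches},\ R_{n,n+1}<t)=0$. On the event in the display, $n$ is then the only matching index among $n,\dots,n+k$. By exchangeability this has probability at most $1/(k+1)$, a contradiction. Letting $\varepsilon\downarrow0$ proves the claim by compactness.

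Suppose now that $A_{1,2}<A_{1,3}\le A_{2,3}=c$ at a point of the support. Use the claim repeatedly to obtain $k$ copies of each of replicas 2 and 3, and realize the resulting matrix by vectors. The barycenters $x,y$ of the two groups satisfy $|x|^2,|y|^2\le c+2/k$ and $x\cdot y=c$. Hence $A_{1,3}-A_{1,2}\le|x-y|\le2/\sqrt k$ for all $k$. This contradiction proves (a).

Similarly, $k$ copies of replica 2 give $0\le|x|^2\le A_{1,2}+2/k$ and $A_{1,2}^2\le A_{1,1}|x|^2$. This proves (b).

Finally, on $\{R_{1,2}\ge t\}$ the events $\{R_{1,3}\ge t\}$ and $\{R_{2,3}\ge t\}$ coincide. There, (5) with $n=2$ gives $\zeta_1[t,1]=\zeta_2[t,1]$. Taking all rational $t$ proves (c). ∎

We will repeatedly use a standard *marking property* [5, 12], which is a change of variables in the intensity. Let $(u_a)$ be a Poisson process of intensity $c\rho_m$ with i.i.d. marks $(y_a)$, and let $f>0$ satisfy $\mathbb Ef(y)^m<\infty$. Then $(u_af(y_a))$ is a Poisson process of intensity $c\,\mathbb E[f(y)^m]\rho_m$. Its marks are i.i.d., with their law biased by $f^m$.

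Moreover, $\sum u_a$ has the law of $c^{1/m}S_m$. By induction, the total weight $M_v$ below an individual of non-leaf type $v$ is a finite sum of stable variables with indices above $m_v$. In particular, $\mathbb EM_v^{m_v}<\infty$.

**Lemma 2.** *The set $\mathcal C$ is convex, and hence contains all mixtures of its elements.*

**Proof.** Take cascades with total weights $M_1,\dots,M_k$ and a positive probability vector $(a_i)$. Attach their roots to a new root of height $0$, giving the $i$-th old root the parameter $\delta$ and the constant $a_i$.

By the marking property, the first-generation weights are Poisson–Dirichlet with index $\delta$. Each independently carries the $i$-th cascade, biased by $M_i^\delta$, with probability proportional to $a_i\mathbb EM_i^\delta$. As $\delta\downarrow0$, any fixed number of replicas have the same first-generation ancestor with probability tending to one. Also $M_i^\delta\to1$ in $L^1$, and (2) changes by $O(\delta)$. The limit is the required convex combination. ∎

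Fix $\theta<1$. A *hierarchy of depth $r$* is a sequence of successively finer partitions $\Pi_0=\{\mathbb N\},\Pi_1,\dots,\Pi_r$ of $\mathbb N$. Each block $B$ at each level has a label $(m_B,q_B)\in[0,\theta]\times[0,1]$, and both coordinates are nondecreasing under refinement. Write $X|_n$ for the restriction of a hierarchy $X$ to $[n]$. Write $\|\cdot\|_L$ for the total variation distance between the laws of the restrictions to $[L]$.

A law on hierarchies is *admissible* if it is exchangeable, has a nonrandom root label $(\alpha,q)$, and satisfies
$$\mathbb P(n+1\text{ joins }B\mid X|_n)=\frac{|B|-m_B}{n-\alpha}\quad\text{for every block $B$ of }X|_n.\tag{7}$$

We define *cascade laws* on hierarchies recursively. At depth $0$ they are the point masses. Let $Q_1,\dots,Q_k$ be cascade laws of depth $r-1$ with root parameters $m_i$ and root heights at least $q$. The law $\mathrm{Cas}(Q_1,\dots,Q_k)$ with root label $(\alpha,q)$ is defined in two cases.

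- If $k=1$ and $m_1=\alpha$, then $\Pi_1$ has one block, which is filled with a sample of $Q_1$.
- If all $m_i>\alpha$, take independent Poisson processes of intensities $\rho_{m_i}$ and total sum $M$. Bias their joint law by $M^\alpha$, and sample $\Pi_1$ from the normalized points. Fill each block coming from the $i$-th process with an independent sample of $Q_i$.

When $\alpha=0$, a hierarchy defines an array $(R,\zeta)$. Here $R_{\ell,\ell'}$ is the height of the deepest block containing $\ell$ and $\ell'$, and $\zeta_\ell$ is given by (2) along the blocks containing $\ell$.

For a cascade law, this is the array of a branching cascade. Indeed, a vertex of the first kind can be merged with its child without changing the array. With $c_v=1/\mathbb EM_v^{m_v}$, the marking property then shows inductively that each subtree is sampled from its cascade biased by $M_v^{m_v}$.

**Proposition 2.** *Let $r\ge0$, $L\ge1$ and $\varepsilon>0$. Let $\mathsf Q$ be a probability measure on the admissible laws of depth $r$. There is a measurable map $\kappa$ from hierarchies to cascade laws such that*
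$$\int\|P\kappa-P\|_L\,\mathsf Q(dP)\le\varepsilon,\qquad\text{where }P\kappa=\int\kappa(x)P(dx).$$
*The law $\kappa(x)$ has the root label of $x$ and uses only labels occurring in $x$.*

Averaging over $\mathsf Q$ lets us apply the induction hypothesis to conditional laws. The proof needs a Poisson approximation, which we give first.

Let $0\le\alpha<m_i<1$ for $i\le k$, and set $\Lambda(s)=\sum_is^{m_i}$. Consider two random sets of points with types in $[k]$.

- The first has one point $s_i\in(0,1)$ of each type $i$. These are independent, with $\mathbb P(s_i\le s)=s^{m_i}$.
- The second has an independent Poisson process of each type $i$, with mean number $s^{m_i}$ of points in $[0,s]$.

Bias each law by the smallest point raised to the power $-\alpha$. List the types in increasing order of the points, obtaining $\tau$ from the first set and $\tau'$ from the second. With $D_j=m_{i_1}+\dots+m_{i_j}-\alpha$, successive integration gives
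$$\mathbb P\bigl(\tau=(i_1,\dots,i_k)\bigr)\propto\frac1{D_1\cdots D_{k-1}},\tag{8}$$
$$\mathbb P\bigl(\tau'(1)=i_1,\dots,\tau'(j)=i_j\bigr)=C\,\frac{m_{i_1}\cdots m_{i_j}}{D_1\cdots D_{j-1}}\int_0^\infty s^{D_j-1}e^{-\Lambda(s)}ds,\tag{9}$$
where $C$ does not depend on $j$ or on the types.

**Lemma 3.** *Given $L$ and $\varepsilon$, there are $K>L$ and $\eta>0$ with the following property. If some $t\in(0,1)$ satisfies $\Lambda(t)=K$ and $\max_it^{m_i}\le\eta$, then the laws of $(\tau(j))_{j\le L}$ and $(\tau'(j))_{j\le L}$ are within $\varepsilon$ in total variation.*

**Proof.** Let $E$ be the event that the first $L$ points lie in $[0,t]$ and have distinct types.

Before biasing, the number of points in $[0,t]$ has mean $K$ and variance at most $K$ in both models. It is therefore at least $L$ with probability at least $1-K/(K-L)^2$. Biasing can only increase this probability, by Harris' inequality. Indeed, the event and the bias are both decreasing functions of independent variables, namely the $s_i$ or the exponential gaps of the Poisson points on the scale $\Lambda$.

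In the Poisson model, the points after the first form an unbiased Poisson process, conditionally on the first. So a type is repeated in $[0,t]$ with probability at most $(K+1)\eta$.

On $E$, the unnormalized densities of the first $L$ points in the two models have ratio
$$e^{\Lambda(s)}\prod_{i\notin I}(1-s^{m_i}),$$
where $I$ is the set of their types and $s\le t$ is the $L$-th point. For $\eta\le1/2$, the logarithm of this ratio is at most $(L+K)\eta$ in absolute value. It suffices to take $K$ large and then $\eta$ small. ∎

**Proof of Proposition 2.** We use induction on $r$. The case $r=0$ is trivial.

Let $X$ have an admissible law $P$ of depth $r\ge1$. By (7) and the conditional Borel–Cantelli lemma, every block is infinite. List the blocks of $\Pi_1$ by their least elements. Let $X^i$ be the hierarchy of depth $r-1$ inside the $i$-th block, relabelled increasingly by $\mathbb N$, and let $m_i$ be its root parameter. Put $D_k=m_1+\dots+m_k-\alpha$.

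If $k$ blocks of $\Pi_1$ meet $[n]$, then (7) shows that $n+1$ opens a new one with probability $D_k/(n-\alpha)$. Thus $\Pi_1$ has one block if $m_1=\alpha$, and infinitely many otherwise. The event $\{m_1=\alpha\}$ is determined by $X|_1$ and is a.s. permutation invariant, so conditioning on it or on its complement preserves admissibility. By the triangle inequality, we may treat the two cases separately.

If $m_1=\alpha$, the law of $X^1$ given its root label is admissible. We take $\kappa(X)=\mathrm{Cas}(\kappa_0(X^1))$, with $\kappa_0$ from the induction hypothesis. From now on $m_1>\alpha$, so all $m_i>\alpha$ by exchangeability.

*Step 1: Factorization.* Write $(a)_n=a(a+1)\cdots(a+n-1)$. For a partition $\{B_1,\dots,B_k\}$ of $[n]$ with block sizes $\mathbf n=(n_i)$, define a measure $V_{\mathbf n}$ by
$$P\bigl(\Pi_1|_n=\{B_i\},\ X|_{B_i}\in dx_i\text{ for }i\le k\bigr)=\frac{\prod_i(1-m_i)_{n_i-1}}{(1-\alpha)_{n-1}}\,V_{\mathbf n}(dx).\tag{10}$$
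Here $X|_{B_i}$ is relabelled increasingly by $[n_i]$, and $m_i$ is the root parameter of $x_i$. By exchangeability, $V_{\mathbf n}$ depends only on $\mathbf n$. It is invariant under relabelling within each coordinate, and it is symmetric under simultaneous permutation of the pairs $(n_i,x_i)$.

Rule (7) for $B_i$ says that increasing $n_i$ by one gives a measure that projects onto $V_{\mathbf n}$. So these measures extend to a finite symmetric measure $V_k$ on $k$-tuples of infinite hierarchies. The rule for opening a block says that the projection of $V_{k+1}$ is $D_kV_k$. Therefore the measures
$$\lambda_k=\frac{V_k}{D_1\cdots D_{k-1}}\tag{11}$$
are consistent probability measures.

For a block $B$ inside $B_i$, (7) and (10) show that the next element of coordinate $i$ joins $B$ with $V_k$-conditional probability $(|B|-m_B)/(n_i-m_i)$. The density in (11) depends only on root labels. Hence, under $\lambda_k$, *the law of each coordinate, given its root label and all the other coordinates, is admissible.*

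Given hierarchies $Y^1,Y^2,\dots$ with root parameters $m_j>\alpha$, define their *assembly* as follows. Build $\Pi_1$ sequentially: when there are $k$ blocks, $n+1$ joins the $j$-th with probability $(n_j-m_j)/(n-\alpha)$, and otherwise opens a new one. Then fill the $j$-th block with $Y^j$. A given partition of $[n]$ into $k$ blocks has probability
$$D_1\cdots D_{k-1}\,\frac{\prod_j(1-m_j)_{n_j-1}}{(1-\alpha)_{n-1}}.\tag{12}$$
Comparing (10)–(12), the assembly of a sequence with marginals $\lambda_k$ has law $P$. In particular, $(X^1,\dots,X^k)$ has law $\lambda_k$. Note that the restriction of an assembly to $[L]$ depends only on $(Y^j|_L)_{j\le L}$.

*Step 2: Cascades are assemblies.* Consider $\mathrm{Cas}(Q_1,\dots,Q_k)$ with all $m_i>\alpha$. Write
$$M^{\alpha-n}=\frac1{\Gamma(n-\alpha)}\int_0^\infty s^{n-\alpha-1}e^{-sM}ds$$
and apply the Mecke formula. The probability of a given partition of $[n]$, with blocks of sizes $n_1,\dots,n_j$ and types $i_1,\dots,i_j$, equals
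$$\frac{\prod_{a\le j}m_{i_a}(1-m_{i_a})_{n_a-1}}{\Gamma(1-\alpha)\,(1-\alpha)_{n-1}\,\mathbb EM^\alpha}\int_0^\infty s^{m_{i_1}+\dots+m_{i_j}-\alpha-1}e^{-\Lambda(s)}ds.$$
This is the product of (9) and (12); the case $n=1$ identifies the constants. So $\mathrm{Cas}(Q_1,\dots,Q_k)$ is the assembly of conditionally independent samples from $Q_{\tau'(1)},Q_{\tau'(2)},\dots$.

*Step 3: Reordering the first $k$ blocks.* Given $X$, sample $\tau$ and $\tau'$ using its parameters $m_1,\dots,m_k$. By (8), (11) and the symmetry of $V_k$,
$$(X^{\tau(j)})_{j\le k}\overset d=(X^j)_{j\le k}.\tag{13}$$
Take $K,\eta$ from Lemma 3, applied with $\varepsilon/4$. For $k>K$, let $t_k$ solve $\sum_{i\le k}t_k^{m_i}=K$. Then $t_k\le K/k$. We claim that $\eta_k=\max_{i\le k}t_k^{m_i}$ tends to zero in $P$-probability.

If $\alpha>0$, then $\eta_k\le(K/k)^\alpha$. Suppose that $\alpha=0$, so that there is no bias, and fix $\delta>0$ and $J\le k$. Consider the event that $s_i\le t_k$ for some $i$ with $m_i<\delta$. Its conditional probability given $X$ is at least $t_k^{m_i}$ for each such $i$. On this event, either more than $J$ points lie in $[0,t_k]$, or one of $m_{\tau(1)},\dots,m_{\tau(J)}$ is less than $\delta$. By Markov's inequality and (13),
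$$\mathbb E\eta_k\le(K/k)^\delta+K/J+P\Bigl(\min_{j\le J}m_j<\delta\Bigr).$$
Letting $k\to\infty$, then $\delta\downarrow0$, then $J\to\infty$ proves the claim.

By Lemma 3 and dominated convergence, we can fix $k\ge L$ such that the conditional laws of $(\tau(j))_{j\le L}$ and $(\tau'(j))_{j\le L}$ are within $\varepsilon/2$, on average over $X\sim P$ and $P\sim\mathsf Q$.

*Step 4: Induction.* For $i\le k$, consider the conditional law of $X^i$ given its root label and $(X^j)_{j\le k,\,j\ne i}$. It is admissible by Step 1. Let $\mathsf Q_i$ be its distribution when $P\sim\mathsf Q$ and $X\sim P$. The induction hypothesis for $\mathsf Q_i$ gives a map $\kappa_i$ with error $\varepsilon/(2k)$. Define
$$\kappa(X)=\mathrm{Cas}\bigl(\kappa_1(X^1),\dots,\kappa_k(X^k)\bigr).$$

Given $X$, let $\tilde X^i$ be independent samples from $\kappa_i(X^i)$. Replace $X^i$ by $\tilde X^i$ one coordinate at a time. At the $i$-th replacement, the other coordinates are randomized functions of $(X^j)_{j\ne i}$, so the average cost is at most $\varepsilon/(2k)$. Thus the laws of $(\tilde X^i|_L)_{i\le k}$ and $(X^i|_L)_{i\le k}$ are within $\varepsilon/2$, on average over $\mathsf Q$.

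By Step 2, $P\kappa$ is the assembly of conditionally independent samples from $\kappa_{\tau'(j)}(X^{\tau'(j)})$. On $[L]$, replacing $\tau'$ by $\tau$ costs at most $\varepsilon/2$. Since $\tau$ has no repetitions, the result is the assembly of $(\tilde X^{\tau(j)})_{j\le L}$.

The law of $\tau$ depends only on the root labels, which $X^i$ and $\tilde X^i$ share. So replacing $\tilde X$ by $X$ costs at most another $\varepsilon/2$. By (13) and Step 1, what remains is $P$ restricted to $[L]$. ∎

**Proof of Theorem 1(i).** Let $(R,\zeta)$ be as in Proposition 1. We first make all blocks infinite.

Run an independent Chinese restaurant process [14], in which customer $n+1$ joins a table of size $s$ with probability $(s-\theta)/n$. Its partition is exchangeable. Give every customer at the $i$-th table the data of replica $i$, and denote the resulting array by $(\hat R,\hat\zeta)$.

Fix $r$, and let $\lfloor\cdot\rfloor$ denote rounding down to a multiple of $1/r$. Define a hierarchy of depth $r+1$ with root label $(0,0)$ as follows. At level $1\le j\le r$, put $\ell$ and $\ell'$ together if they share a table or if $\hat R_{\ell,\ell'}\ge j/r$. Label the block of $\ell$ by
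$$m=\theta\,\hat\zeta_\ell[0,j/r),\qquad q=\min\bigl(j/r,\lfloor\hat R_{\ell,\ell}\rfloor\bigr).$$
At level $r+1$, the blocks are the tables, with labels $(\theta,\lfloor\hat R_{\ell,\ell}\rfloor)$. By Lemma 1, the partitions and labels are well defined.

Suppose that $n$ customers occupy $k$ tables, and that a block $B$ at level $1\le j\le r$ consists of $b$ of these tables. By (5), customer $n+1$ joins $B$ with probability
$$\frac{|B|-\theta b}n+\frac{\theta k}n\cdot\frac{b-m_B/\theta}k=\frac{|B|-m_B}n.\tag{14}$$
The rule at level $r+1$ holds by construction. So the law of the hierarchy is admissible. By Proposition 2 with $\mathsf Q$ a point mass, and by Lemma 2, its array has a law in $\mathcal C$.

This array consists of the overlaps $\lfloor\hat R_{\ell,\ell'}\rfloor$ and the measures
$$\theta\lfloor\hat\zeta_\ell\rfloor+(1-\theta)\delta_{\lfloor\hat R_{\ell,\ell}\rfloor},$$
where $\lfloor\hat\zeta_\ell\rfloor$ is the image of $\hat\zeta_\ell$ under rounding. As $\theta\uparrow1$, any fixed number of customers sit at different tables with probability tending to one. Letting also $r\to\infty$, we recover $(R,\zeta)$. Since $\mathcal C$ is closed, the proof is complete. ∎

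**Proof of Theorem 1(ii).** First fix a branching cascade on a tree $T$, with weights $u(\sigma)$. Embed its configurations in $\mathbb B$, with the prescribed overlaps, by giving each individual its own orthogonal direction. For a leaf $v$, put
$$b_v=\xi(q_v)-\int\xi\,d\zeta^v=\sum_{o\ne w\preceq v}m_w\bigl(\xi(q_w)-\xi(q_{w^-})\bigr).$$
Let $\nu_N(\sigma)$ be proportional to $u(\sigma)e^{-N\beta^2b_v/2}$ for $\sigma$ of type $v$.

On these configurations, $H_{N,p}$ is a sum of independent Gaussian increments along the ancestry. The increment of an individual of type $w$ has variance $N(q_w^p-q_{w^-}^p)$, and the root contributes a common term. Let $H_o$ be the root's contribution to $H_N$.

Apply the marking property in each generation, with $f$ the exponential of $\beta'$ times the increment of $H_N$. We find that the weights
$$u(\sigma)\exp\bigl(\beta'(H_N(\sigma)-H_o)-N\beta'^2b_v/2\bigr)\tag{15}$$
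again form the original cascade in law. After reindexing, the increments are independent of these weights and have unchanged variances. The increment of $H_{N,p}$ at type $w$ now has mean $N\beta'\gamma_pm_w(q_w^p-q_{w^-}^p)$.

For $\beta'=\beta$, it follows that $G_{N,\beta}$ is exactly the normalized cascade in law. The energies (1) differ from (3) by centered Gaussians of variance at most $1/N$, uniformly in $T$.

Let $U_v$ and $\tilde U_v$ be the total weights of type $v$ under $u$ and under (15). They have the same law, a multiple of a stable law, so their logarithms have all moments. We have
$$NF_N(\beta')=\beta'H_o+\log\sum_ve^{N(\beta'^2-\beta^2)b_v/2}\tilde U_v-\log\sum_ve^{-N\beta^2b_v/2}U_v.$$
Hence $\mathbb E|F_N(\beta')-F_T(\beta')|^4\le C_T(1+\beta'^4)N^{-2}$, where
$$F_T(\beta')=\tfrac12\max_v(\beta'^2-\beta^2)b_v+\tfrac12\beta^2\min_vb_v.$$
The Borel–Cantelli lemma gives a.s. convergence. This proves the assertion for one cascade, and also the statements in Example 1.

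For a general law in $\mathcal C$, choose approximating cascades $T_k$ along which $\min b_v$ and $\max b_v$ converge. At size $N$, use $T_{k(N)}$, where $k(N)\to\infty$ so slowly that $C_{T_{k(N)}}\le\sqrt N$ eventually. The same estimates finish the proof. ∎

In particular, every limit state satisfies (5) and Lemma 1.

**Proof of Theorem 2.** Given $\zeta_1$, the overlap $R_{1,2}$ has law $\zeta_1$. So $\zeta_1[0,R_{1,2}]>0$ a.s., and the same holds for $\zeta_2$. Together with Lemma 1(c), this gives compatibility with $q=R_{1,2}$.

Conversely, let $\mu\ne\mu'$ be compatible at $q$. Round both measures down to a grid of mesh at most $1/n$ that contains $0$ and $q$. Then mix each with $\delta_1$ in proportion $1/n$. The resulting measures $\mu^n,\mu'^n$ are of the form (2) for two paths whose heights are their atoms and whose leaves have height $1$.

*Case 1: $\mu[0,q)=0$.* Both measures have an atom at $q$, and $q<1$. Join the two paths at their roots, of height $q$. Choose the constants so that the two branches have independent total weights $S$ and $S'$, distributed as $S_{\mu^n(\{q\})}$ and $S_{\mu'^n(\{q\})}$. Then
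$$\mathbb P(\zeta_1=\mu^n,\ \zeta_2=\mu'^n)\ge\mathbb E\frac{SS'}{(S+S')^2}.$$
The right side has a positive limit, since the indices converge to $\mu(\{q\})$ and $\mu'(\{q\})$.

*Case 2: $\mu[0,q)>0$.* Identify the two paths at all heights below $q$. Their next vertices have the same parameter $m=(1-1/n)\mu[0,q)$. By the marking property, we can choose the constants so that the individuals of this generation belong to the two branches by fair coin flips, independently of their total weights. By (5), two replicas descend from different individuals of this generation with probability $m$. Hence $\mathbb P(\zeta_1=\mu^n,\ \zeta_2=\mu'^n)\ge m/4$.

In both cases, any subsequential limit as $n\to\infty$ has the required atom at $(\mu,\mu')$. ∎

**Proof of Theorem 3.** We may assume $k\ge2$, so that $q_0<1$. Use the restaurant process from the proof of Theorem 1(i). Define a hierarchy of depth one by putting $\ell,\ell'$ together if they share a table or if $\hat R_{\ell,\ell'}>q_0$. Give the block of $\ell$ the parameter $\theta\hat\zeta_\ell(\{q_0\})$, and set the root parameter and all heights to zero.

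By Lemma 1 and the computation (14), this hierarchy is well defined and admissible. Since the $m_i$ are distinct, the parameter of a block identifies its phase.

By Proposition 2, the phases of the first $L$ customers are approximated arbitrarily well by a mixture of depth-one cascades with parameters among the $\theta m_i$. In each such cascade, the phases are conditionally i.i.d. with probabilities proportional to $y_iS_{\theta m_i}$, for a deterministic probability vector $y$. The mixture makes $y$ a random vector $Y$ independent of the stable variables.

Let $\theta\uparrow1$, $L\to\infty$ and $\varepsilon\downarrow0$. Along a subsequence, the law of $Y$ converges by compactness of the simplex. Also $S_{\theta m_i}$ converges in law to $S_{m_i}>0$. So $(\zeta_\ell)$ is conditionally i.i.d. with the probabilities on the right side of (4). This proves (4).

For the converse, join $k$ approximating paths at height $q_0$, as in Case 1 of the previous proof, and adjust the constants. In the limit this realizes any deterministic $Y$ with positive entries. Closedness and convexity of $\mathcal C$ give every law of $Y$. ∎

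**Remark 3.** When $R_{1,1}=1$, the coexistence of different energies is never self-averaging. Indeed, suppose that the empirical distribution of $(e_\ell)$ is nonrandom. By exchangeability, $e_2$ is then independent of $(e_1,R_{1,3})$. By (3) and (5),
$$\mathbb E[\xi(R_{1,3})\mid e_1,e_2]=1-e_1/\beta.$$
Using (5) with $n=2$, we get $\mathbb E[\xi(R_{1,2})\mid e_1,e_2]=1-e_1/\beta$. The left side is unchanged when the two replicas are exchanged, so $e_1=e_2$. Thus, for generic models on the unit sphere, the only nonrandom limits of the Gibbs distribution of $H_N/N$ are point masses.
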